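# The Exact Risk Exponent of Polynomial Regression: With Application to Partitioned Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully interacted polynomial regression of degree $J$ in each of $d$ features has $k=(J+1)^d$ coefficients. For uniform features, standard series theory delivers the risk $k/n$ only when $n$ is at least about $k^2$. Klosin and Vives-i-Bastida (2022) use this requirement to motivate partitioned and bagged polynomial regression. We determine how far it can be relaxed. For any fixed degree and i.i.d. features with a bounded density on an interval, we find the exact exponential order of the least squares risk and of the minimax risk when $n=k^\alpha$, for every $\alpha>1$. The answer is a variational formula over functions of one variable. Consistency always requires a power of $k$ strictly above one, and the rate $k/n$ requires a strictly larger power. For uniform features and $J=1$, the rate $k/n$ begins at $n=k^{1.1388\ldots}$. As $J$ grows, the power needed even for consistency tends to two. The formula also gives the risk of marginal effects and the largest group size at which partitioned regression is consistent.

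## 1. Introduction

Polynomial regression is attractive because its coefficients and derivatives can be read directly. Its cost is the size of the dictionary. Klosin and Vives-i-Bastida (2022), henceforth KV, quantify this cost through the bound

$$
\|\hat g-g\|_2\lesssim_P\Big(\xi_k\sqrt{\log n/n}+1\Big)\Big(\sqrt{k/n}+c_k\Big).\tag{1.1}
$$

Here $c_k$ is the approximation error and $\xi_k$ is the largest norm of the orthonormalized dictionary. With all interactions and uniform features, $\xi_k=k$. KV conclude that $n$ must grow at least like $k^2$, and they propose building polynomials on small groups of features.

An upper bound cannot show that so many observations are needed, and counting parameters shows only that $n\ge k$. In KV's example with $J=2$ and $d=40$, the two answers are $10^{38}$ and $10^{19}$. This paper closes the gap on the exponential scale, in the regime that motivates partitioning: the degree is fixed and the number of features grows.

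First, we compute the risk. When $\log n/d\to R$, the least squares risk is $\exp\{d\,\mathcal E(R)+o_P(d)\}$, where $\mathcal E$ is defined through matrices of size $J+1$. Over the $L^2$ unit ball of the model, the minimax risk has exponent $\min\{0,\mathcal E(R)\}$. There are always three phases. In the first, observations outnumber coefficients exponentially, yet no estimator is uniformly consistent. In the second, the risk vanishes but is exponentially larger than $k/n$. In the third, it is $k/n$ up to subexponential factors. The third phase begins exponentially earlier than (1.1) indicates.

Second, we extend the result to partitioned polynomial regression (PPR). The largest feasible group size is asymptotic to $\log n/R_{\rm con}$, where $R_{\rm con}$ is the zero of $\mathcal E$.

Third, we study the formula for uniform features. At $J=1$ we locate the start of the third phase in closed form. At large $J$ we show that the power two is asymptotically necessary, even for the least squares estimate of a single Average Partial Derivative (APD).

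**Relation to the literature.** Our results touch three lines of work. The first gives sufficient conditions for series estimators in terms of $\xi_k$ (Newey, 1997; Cohen, Davenport and Leviatan, 2013; Belloni et al., 2015). Moment and small-ball methods weaken these conditions (Koltchinskii and Mendelson, 2015; Oliveira, 2016), and Camaño et al. (2025) apply such methods to tensor-product designs. For these designs the constants are exponential in $d$, so the bounds do not identify the risk exponent.

The second gives lower bounds. Mourtada (2022) expresses the minimax risk of an unrestricted linear model through the inverse Gram matrix, which is the object we evaluate. Xu and Zhang (2024) show that stability of univariate least squares requires order $J^2$ uniform samples. Arora et al. (2024) show that sup-norm recovery under bounded adversarial noise requires $(cJ)^{2d}$ uniform samples. Our large-$J$ example shares their use of a polynomial concentrated at a corner. The closest sharp result we know is Weinberger (2026), who finds the sample size at which the parametric rate begins for the worst subspace of low-degree Boolean polynomials, over a range of subspace dimensions. We treat one given dictionary of exponential size and obtain its whole risk curve, including the part below that threshold.

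The third supplies tools. Reweighting rows to cap their leverage appears in Cohen et al. (2015), and the balanced weight in Lemma A.1 comes from Tyler (1987). We also use exponential weights (Cesa-Bianchi and Lugosi, 2006) and the inequalities of Rudelson (1999) and Tropp (2012). To our knowledge, the risk formula and the two lemmas behind it, Lemmas A.2 and A.3, are new.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm under the feature distribution. A prime denotes a transpose, a dot denotes a derivative, and $\preceq$ is the semidefinite order. We write $a\lesssim_P b$ for $a=O_P(b)$. Logarithms are natural. All proofs are in the Appendix.

## 2. Theoretical results

We consider sequences of models indexed by $d$, with the degree $J\ge1$ fixed. Put $m=J+1$.

**Assumption 1 (Sampling model).** The pairs $(y_i,x_i)$, $i=1,\dots,n$, are i.i.d., with $y_i=g(x_i)+\epsilon_i$ and $\epsilon_i\sim N(0,1)$ independent of $x_i$. The features $x_i^1,\dots,x_i^d$ are i.i.d. from a fixed law $\mu$ on $[-1,1]$ with a bounded density. As $d\to\infty$,

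$$
\frac{\log n}{d}\to R\in(\log m,\infty).
$$

Let $\phi=(\phi_0,\dots,\phi_J)'$ be the orthonormal polynomials of $\mu$, with $\phi_0=1$. Put $\kappa=\|\phi\|^2$ and $\bar\kappa=\max_{[-1,1]}\kappa$. The dictionary and its Gram matrix are

$$
p(x)=\phi(x^1)\otimes\cdots\otimes\phi(x^d),\qquad G=\sum_{i=1}^np(x_i)p(x_i)'.
$$

This is KV's fully interacted dictionary with an intercept, after orthonormalization. Thus $k=m^d$, $\xi_k^2=\bar\kappa^d$ and $E[pp']=I$.

Let $\mathcal P$ be the span of the dictionary, and let $\hat g=p'\hat\beta$ be the least squares estimator. The matrix $G$ is almost surely invertible when $n\ge k$. If $g=p'\beta$, then given the features,

$$
\hat\beta-\beta\sim N(0,G^{-1}).
$$

The conditional $L^2$ risk is therefore $\operatorname{tr}G^{-1}$ at every $g\in\mathcal P$. A nonnegative quadratic form in a centered Gaussian vector has the exact order of its mean in probability, so our statements about conditional risks also hold for realized squared errors. To cover all estimators, we also study

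$$
\mathcal R_{n,d}=\inf_{\tilde g}\ \sup_{g\in\mathcal P,\ \|g\|_2\le1}E\|\tilde g-g\|_2^2 .
$$

Replacing $G$ by its mean $nI$ gives the risk $k/n$. This is too optimistic when much of that mean comes from rare points with large $\|p(x)\|$. Such a point pins down one direction very precisely, and additional precision in that direction is of little use. It should be discounted by its prediction variance. Discounting raises the variances, which calls for further discounting. The next definition records this feedback for a single feature.

**Definition 1 (Discount set).** For $u\in C[-1,1]$, let

$$
N(u)=\big(E[e^{-u}\phi\phi']\big)^{-1},\qquad \mathcal Ku=\log\big(\phi'N(u)\phi\big),
$$

where the expectation is under $\mu$. Let $\mathcal C$ be the smallest convex subset of $C[-1,1]\times[0,\infty)$ that contains $(0,0)$ and is closed under the map $(u,t)\mapsto(\mathcal Ku,t+1)$. The risk exponent is

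$$
\mathcal E(R)=\sup_{(u,t)\in\mathcal C}\big\{\log\operatorname{tr}N(u)-(1+t)R\big\}.\tag{2.1}
$$

A pair $(u,t)$ stands for dividing the contribution of the point $x$ by $n^{-t}\exp\sum_ju(x^j)$. The set $\mathcal C$ depends only on $\mu$ and $J$. The pair $(0,0)$ contributes $\log m-R$, which is the exponent of $k/n$. One round of discounting adds the pairs $(t\log\kappa,t)$ for $0\le t\le1$.

**Theorem 2.1 (Exact risk exponent).** *Let Assumption 1 hold. The function $\mathcal E$ is finite, convex and strictly decreasing on $(\log m,\infty)$.*

1. *For any nonrandom, nonzero, positive semidefinite $m\times m$ matrices $A_1,\dots,A_d$, which may vary with $d$,*

$$
\frac1d\log\operatorname{tr}\big[(A_1\otimes\cdots\otimes A_d)G^{-1}\big]
=\sup_{(u,t)\in\mathcal C}\Big\{\frac1d\sum_{j=1}^d\log\operatorname{tr}[A_jN(u)]-(1+t)R\Big\}+o_P(1).\tag{2.2}
$$

   *In particular, $d^{-1}\log\operatorname{tr}G^{-1}\to\mathcal E(R)$ in probability.*

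2. *The minimax risk satisfies*

$$
\frac1d\log\mathcal R_{n,d}\to\min\{0,\mathcal E(R)\}.
$$

   *Least squares projected onto the unit ball attains this exponent. If $\mathcal E(R)>0$, then $\liminf\mathcal R_{n,d}\ge\pi^{-2}$.*

Part 1 describes least squares at every target in $\mathcal P$, including $g=0$. Part 2 shows that regularization cannot improve a negative exponent uniformly over the $L^2$ ball. The choice of ball matters. If $|g|\le1$ everywhere and $\mu$ is known, the coefficient estimator $n^{-1}\sum_ip(x_i)y_i$ has risk at most $2k/n$.

To locate the phases, define

$$
R_{\rm con}=\sup_{\mathcal C}\frac{\log\operatorname{tr}N(u)}{1+t},\qquad
R_{\rm par}=\sup_{\mathcal C,\ t>0}\frac{\log(\operatorname{tr}N(u)/m)}{t},\qquad
R_{\rm stab}=\lambda_{\max}\big(E[\phi\phi'\log\kappa]\big).
$$

**Corollary 2.1 (Sample size thresholds).** *Under Assumption 1,*

$$
\log m<R_{\rm con}<R_{\rm par}\le R_{\rm stab}<\log\bar\kappa .
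$$

1. *If $R<R_{\rm con}$, the least squares risk diverges exponentially and $\liminf\mathcal R_{n,d}\ge\pi^{-2}$.*
2. *If $R_{\rm con}<R<R_{\rm par}$, then $\log m-R<\mathcal E(R)<0$.*
3. *If $R\ge R_{\rm par}$, then $\mathcal R_{n,d}=e^{o(d)}k/n$.*
4. *If $R<R_{\rm stab}$, then $\lambda_{\min}(G/n)$ tends to zero exponentially in probability. If $R>R_{\rm stab}$, it tends to one in probability, and for any square-integrable $g$ at distance $c_k$ from $\mathcal P$,*

$$
\|\hat g-g\|_2\lesssim_P\sqrt{k/n}+c_k .
$$

The first factor in (1.1) diverges exponentially whenever $R<\log\bar\kappa$. Part 4 removes it for all $R>R_{\rm stab}$. Parts 1 and 2 show that no argument can deliver the bound $\sqrt{k/n}+c_k$ below $R_{\rm par}$.

We next turn to marginal effects. Write $\mathrm{APD}_j(g)=E[\partial_jg(x)]$ for the population APD. Let $N_{00}(u)$ be the entry of $N(u)$ that corresponds to the constant, and put

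$$
\mathcal E_0(R)=\sup_{(u,t)\in\mathcal C}\{\log N_{00}(u)-(1+t)R\}.
$$

**Corollary 2.2 (Marginal effects).** *Let Assumption 1 hold and let $g\in\mathcal P$. Given the features, the mean of $\|\partial_j\hat g-\partial_jg\|_2^2$ is $\exp\{d\,\mathcal E(R)+o_P(d)\}$, and the variance of $\mathrm{APD}_j(\hat g)$ is $\exp\{d\,\mathcal E_0(R)+o_P(d)\}$.*

With all interactions present, a derivative is thus as hard to estimate as $g$ itself on this scale. Its average can be easier, as Section 4 shows.

## 3. Partitioned and Bagged Polynomial Regression

PPR splits $d=B\ell$ features into $B$ groups of size $\ell$. It fits one regression on an intercept and the nonconstant terms of the $B$ group dictionaries. Let $\mathcal R^{\rm PPR}$ be the minimax risk over the $L^2$ unit ball of their span.

**Theorem 3.1 (Largest feasible groups).** *Keep the distributional conditions of Assumption 1. Suppose that $\ell\to\infty$, $\log B=o(\ell)$ and $\log n/\ell\to R$.*

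1. *If $R<R_{\rm con}$, then $\liminf\mathcal R^{\rm PPR}\ge\pi^{-2}$.*
2. *If $R>R_{\rm con}$, then $\mathcal R^{\rm PPR}=\exp\{\ell\,\mathcal E(R)+o(\ell)\}\to0$. The PPR estimator projected onto the unit ball attains this rate.*

The smallest feasible number of groups is therefore

$$
B=(1+o(1))\,R_{\rm con}\,\frac{d}{\log n}.
$$

For the parametric rate, $R_{\rm con}$ is replaced by $R_{\rm par}$. Counting parameters would suggest the constant $\log m$, and (1.1) would suggest $\log\bar\kappa$. By Corollary 2.1, both true constants lie strictly between these two. Theorem 3.1 settles the estimation side of KV's trade-off. The approximation error from omitting interactions across groups is a separate matter.

The minimax lower bounds apply to bagged polynomial regression with any choice of penalty, subsample size and number of bags. Theorem 2.1 also gives the noise variance of each unpenalized, fully interacted base learner, with $d$ and $n$ replaced by the numbers of features and observations in its bag.

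## 4. Application: Uniformly distributed features

### 4.1. Setting

Let $\mu$ be uniform. Then $\phi$ consists of the normalized Legendre polynomials and $\bar\kappa=\kappa(1)=m^2$. We write $n=k^{\alpha+o(1)}$, so that $\alpha=R/\log m$. The first factor in (1.1) is bounded for $\alpha>2$ and diverges for $\alpha<2$.

### 4.2. Low degree

**Corollary 4.1 (Multilinear regression).** *For uniform features and $J=1$,*

$$
R_{\rm par}=\log4-1+\frac{2\pi}{9\sqrt3},\qquad R_{\rm stab}=\log4-\frac{2\pi}{9\sqrt3},\qquad R_{\rm con}>1.03\log2 .
$$

*Moreover, $\mathcal E_0(R)=-R$ for every $R>\log2$.*

**Table 1.** Critical powers of $k$ for uniform features and $J=1$.

| Requirement | Critical $\alpha$ |
|---|---|
| APD variance $n^{-1+o(1)}$ | $1$ |
| Consistent estimation of $g$ | between $1.03$ and $1.139$ |
| Risk $e^{o(d)}k/n$ | $1.1388\ldots$ |
| $\lambda_{\min}(G/n)$ bounded away from zero | $1.418\ldots$ |
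| $\xi_k^2\log n/n\to0$ | $2$ |

For $1<\alpha<1.03$, the error of the fitted function diverges, yet its APDs converge at essentially the root-$n$ rate. For $J=2$, numerical evaluation of the $3\times3$ matrix in the definition of $R_{\rm stab}$ gives $R_{\rm stab}\approx1.64$. So $\alpha=1.5$ already yields the bound $\sqrt{k/n}+c_k$.

### 4.3. High degree

**Corollary 4.2 (The power two is necessary in the limit).** *For uniform features, every integer $r\ge1$ and every $R>\log m$,*

$$
\mathcal E(R)\ge\mathcal E_0(R)\ge r\{2\log m-R-\log(2r^2)\}-4\log m .\tag{4.1}
$$

*Consequently, as $m\to\infty$,*

$$
2\log m-2\log\log m-O(1)\le R_{\rm con}<2\log m,
$$

*and $\mathcal E_0(\alpha\log m)/\log m\to\infty$ for each fixed $\alpha\in(1,2)$.*

No power below two therefore works for all degrees. Given $\alpha\in(1,2)$ and any $C$, there is a fixed degree at which the variance of a single APD exceeds $k^C$.

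The example also delimits (1.1). Take $g=0$ and $3/2<\alpha<2$. The right side of (1.1) tends to zero, while the left side diverges for large fixed $J$. Hence the condition $\xi_k^2\log n\lesssim n$, which KV use in their proof, cannot be omitted from the statement.

## 5. Conclusion

For i.i.d. features and a fully interacted dictionary of fixed degree, one variational formula gives the exponents of the least squares risk, the minimax risk and the risk of marginal effects. The quadratic sample size requirement is exponentially too strong at every fixed degree, and its power becomes exact as the degree grows. The same formula fixes the largest groups that partitioned regression can use.

We do not have a closed form for $R_{\rm con}$. Our results are accurate up to factors $e^{o(d)}$, and they do not cover dependent features or dictionaries restricted by total degree.

## Appendix A: Proofs of Results

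### A.1. Auxiliary results

We use five standard inequalities.

**(T1)** (Tropp, 2012.) Let $X_i\succeq0$ be independent $k\times k$ matrices with $\|X_i\|_{op}\le L$ and $\lambda_{\min}(\sum_iEX_i)=\lambda$. For $0<\delta<1$,

$$
P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le(1-\delta)\lambda\Big)\le k\exp\{-\delta^2\lambda/(2L)\}.
$$

**(T2)** For $n\ge2$ bounded i.i.d. vectors in a separable Hilbert space,

$$
E\Big\|\sum_iv_iv_i'\Big\|_{op}\le2n\|Ev_1v_1'\|_{op}+C\log n\;E\max_i\|v_i\|^2 ,
$$

with $C$ universal. This follows by symmetrizing and applying the lemma of Rudelson (1999) in the span of the $n$ vectors.

**(T3)** (Schur products.) For a matrix $M$ and vectors $\alpha_i,\beta_l$, the matrix with entries $(\alpha_i'\beta_l)M_{il}$ has operator norm at most $\max_i\|\alpha_i\|\max_l\|\beta_l\|\,\|M\|_{op}$.

**(T4)** (Cauchy–Schwarz.) If $W>0$, $S=E[pp'/W]\succ0$ and $E[hp]=c$, then $c'S^{-1}c\le E[Wh^2]$.

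**(T5)** (Van Trees; see Gill and Levit, 1995.) Consider a linear model with standard Gaussian noise and fixed Gram matrix $G$. Let the prior have a continuously differentiable, compactly supported density with finite Fisher information $\mathcal I$. Then every estimator has Bayes squared error at least $\operatorname{tr}(G+\mathcal I)^{-1}$.

A property holds on $\mathcal C$ if it holds at $(0,0)$ and is preserved by convex combinations and by $(u,t)\mapsto(\mathcal Ku,t+1)$. We call this *induction on $\mathcal C$*.

**Lemma A.1.** *There is a continuous $u^*$ with $\mathcal Ku^*=u^*+\log m$. There is also a constant $C_0$ such that, for all $(u,t)\in\mathcal C$,*

$$
\|u-t\log m\|_\infty\le C_0,\qquad e^{-C_0}m^tI\preceq N(u)\preceq e^{C_0}m^tI.\tag{A.1}
$$

*The functions $u$ that occur in $\mathcal C$ have a common Lipschitz constant.*

*Proof.* For a unit vector $v$, factor the polynomial $v'\phi$ as $c\prod_l(x-z_l)/(1+|z_l|)$, with at most $J$ complex roots $z_l$. Then $|c|\ge\|v'\phi\|_\infty\ge1$. Because the density is bounded, $E\log\{|x-z|/(1+|z|)\}$ is bounded below uniformly in $z\in\mathbb C$. Hence, for $M\succ0$,

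$$
E\log(\phi'M\phi)\ge\log\lambda_{\max}(M)-C .
$$

The left side therefore attains its minimum on $\{\det M=1\}$. The first-order condition is $E[\phi\phi'/(\phi'M\phi)]=M^{-1}/m$. So $u^*=\log(\phi'M\phi)$ satisfies $\mathcal Ku^*=u^*+\log m$.

The map $\mathcal K$ is monotone and satisfies $\mathcal K(u+c)=\mathcal Ku+c$ for constants $c$. It is thus nonexpansive in the sup norm. Induction on $\mathcal C$ gives $\|u-u^*-t\log m\|_\infty\le\|u^*\|_\infty$, which implies (A.1).

Finally, the derivative of $\mathcal Ku$ is $2\dot\phi'N(u)\phi/\phi'N(u)\phi$. By (A.1), it is at most $2e^{2C_0}\max\|\dot\phi\|$ in absolute value. Convex combinations preserve this Lipschitz bound. ∎

The next lemma says that discounting by the largest of a convex family of product weights costs little more than discounting by the worst single member.

**Lemma A.2.** *Let $\mathcal U\subset C[-1,1]$ be convex and totally bounded. Put*

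$$
W(x)=\sup_{u\in\mathcal U}\exp\sum_{j=1}^du(x^j),\qquad S=E[pp'/W].
$$

*Then, uniformly over positive semidefinite $A_1,\dots,A_d$,*

$$
\operatorname{tr}\big[(A_1\otimes\cdots\otimes A_d)S^{-1}\big]\le e^{o(d)}\sup_{u\in\mathcal U}\prod_{j=1}^d\operatorname{tr}[A_jN(u)].
$$

*Proof.* We may assume $\operatorname{tr}A_j=1$. Let $C=\sup_{\mathcal U}\|u\|_\infty$. Fix $\delta>0$ and a $\delta$-net $v_1,\dots,v_L\in\mathcal U$. With $s=\lceil\sqrt d\rceil$, split $\{1,\dots,d\}$ into at most $s$ consecutive blocks $I_b$, each of size at most $s$.

*Step 1: balance the blocks.* Put $a_{jl}=\log\operatorname{tr}[A_jN(v_l)]\in[-C,C]$ and $\bar a_l=d^{-1}\sum_ja_{jl}$. The matrix $S$ commutes with permutations of the tensor factors, so we may reorder the $A_j$. Under a uniformly random order, $\sum_{j\in I_b}(a_{jl}-\bar a_l)$ has mean zero and variance at most $C^2s$. The expected sum of the absolute values of these quantities, over $b$ and $l$, is at most $LCs^{3/2}$. We fix an order for which

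$$
\sum_b\max_l\sum_{j\in I_b}a_{jl}\le d\max_l\bar a_l+LCs^{3/2}.\tag{A.2}
$$

*Step 2: choose the weights sequentially.* Write $\Gamma_b(u)=\sum_{j\in I_b}u(x^j)$. Let $\pi_{bl}$ be probabilities over $l$ proportional to $\exp\{\eta\sum_{c<b}\Gamma_c(v_l)\}$, with $\eta=s^{-3/2}$. Apply Hoeffding's lemma to each increment of $\log\sum_l\exp\{\eta\sum_{c\le b}\Gamma_c(v_l)\}$ and sum over $b$. For every $x$, this gives

$$
\max_l\sum_b\Gamma_b(v_l)\le\sum_b\Gamma_b\Big(\sum_l\pi_{bl}v_l\Big)+\frac{\log L}{\eta}+\frac{\eta C^2s^3}{2}.
$$

By convexity, $\sum_l\pi_{bl}v_l\in\mathcal U$. Let $u_b$ be the first net point within $\delta$ of it. The choice of $u_b$ depends only on the coordinates in earlier blocks. Uniformly in $x$,

$$
\log W(x)\le\sum_b\Gamma_b(u_b)+2\delta d+o(d).\tag{A.3}
$$

*Step 3: build a dual dictionary.* Define

$$
\psi(x)=\bigotimes_b\bigotimes_{j\in I_b}e^{-u_b(x^j)}N(u_b)\phi(x^j).
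$$

For every fixed $u$ we have $E[e^{-u}N(u)\phi\phi']=I$. Integrating out the blocks from last to first therefore gives $E[\psi p']=I$. Applying (T4) to $h=c'\psi$ for each $c$ yields $S^{-1}\preceq E[W\psi\psi']$. By (A.3),

$$
\operatorname{tr}\Big[\Big(\bigotimes_jA_j\Big)S^{-1}\Big]\le e^{2\delta d+o(d)}\,E\prod_b\prod_{j\in I_b}e^{-u_b(x^j)}\,\phi(x^j)'N(u_b)A_jN(u_b)\phi(x^j).
$$

Given the earlier blocks, the factor for block $b$ has mean

$$
\prod_{j\in I_b}\operatorname{tr}[A_jN(u_b)]\le\exp\max_l\sum_{j\in I_b}a_{jl}.
$$

Integrate from last to first again and use (A.2). Since $\delta$ is arbitrary, the lemma follows. ∎

For the lower bound, we must rule out that a few high-leverage observations nearly cancel and thereby reveal a new direction. A small reserved set of features is enough to do this.

**Lemma A.3.** *Fix $C,c>0$. Let $2\le n\le e^{Cd}$, $\rho=e^{-cd}$ and $d_0=\lceil d^{2/3}\rceil$. Let $q_1,\dots,q_n$ be i.i.d. Euclidean vectors with $\|q_i\|\le1$ and $nE[q_iq_i']\preceq\rho I$. Independently, let $w_1,\dots,w_n$ be i.i.d. from $\mu^{\otimes d_0}$, and let $p_0$ be the dictionary in $d_0$ features. Put*

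$$
z_i=p_0(w_i)\otimes q_i,\qquad H=\{i:\|q_i\|=1\}.
$$

*There is a nonrandom $L_d=e^{o(d)}$ such that, with probability tending to one,*

$$
\Big\|\sum_{i=1}^nz_iz_i'\Big\|_{op}\le L_d,\qquad
\Big\|\sum_{i\in H}b_iz_i\Big\|^2\ge\frac{\|b\|^2}{L_d}\quad\text{for all }b\in\mathbb R^H.
$$

*Proof.* Put $\tau=\rho^{1/4}$. Call $l\ne i$ a neighbor of $i$ if $|q_i'q_l|>\tau$.

*Step 1: there are few neighbors.* Given $q_i$, the other indices are neighbors of $i$ independently, each with probability at most $\rho/(n\tau^2)=\sqrt\rho/n$. The probability that some index has $D$ or more neighbors is thus at most $n\rho^{D/2}$. Fix a constant $D$ for which this tends to zero.

*Step 2: the other inner products are negligible.* Let $h(q,\tilde q)=q'\tilde q\,1\{|q'\tilde q|\le\tau\}$. Let $\Delta$ have entries $h(q_i,q_l)$ off the diagonal and zeros on it.

Consider integral operators on the $L^2$ space of the law of $q_1$. The kernel $q'\tilde q$ has operator norm at most $\rho/n$. The kernel $q'\tilde q-h(q,\tilde q)$ has absolute row integrals at most $\rho/(n\tau)$. By Schur's test, the operator $T_h$ with kernel $h$ has norm at most $2\rho/(n\tau)$.

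The functions $h_i=h(q_i,\cdot)$ have squared norm at most $\rho/n$ and second-moment operator $T_h^2$. By (T2), their Gram matrix $\Omega$ satisfies

$$
nE\|\Omega\|_{op}\lesssim\rho^2/\tau^2+\rho\log n .
$$

Let $(\tilde q_l)$ be an independent copy of $(q_l)$, and put $\tilde\Delta_{il}=h(q_i,\tilde q_l)$. Given $\tilde q_l$, the variables $\tilde\Delta_{il}^2/\tau^2\in[0,1]$ are independent, and their means sum to at most one. Hence $E\exp(\sum_i\tilde\Delta_{il}^2/\tau^2)\le e^2$, and

$$
E\max_l\sum_i\tilde\Delta_{il}^2\le\tau^2(\log n+2).
$$

Given $(q_i)$, the columns of $\tilde\Delta$ are i.i.d. with second-moment matrix $\Omega$. A second use of (T2) gives

$$
E\|\tilde\Delta\|_{op}^2\lesssim\rho^2/\tau^2+\rho\log n+\tau^2\log^2n\lesssim d^2\sqrt\rho .
$$

For a uniformly random subset $U$ of the indices, with coordinate projection $P_U$, we have $\Delta=4E_U[P_U\Delta P_{U^c}]$. For fixed $U$, the matrix $P_U\Delta P_{U^c}$ has the law of $P_U\tilde\Delta P_{U^c}$. So $E\|\Delta\|_{op}\le4E\|\tilde\Delta\|_{op}\lesssim d\rho^{1/4}$. It follows that $\|\Delta\|_{op}\le\rho^{1/5}$ with probability tending to one.

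*Step 3: the reserved features separate all pairs.* Let $\eta=e^{-\sqrt d}$, and let $\bar\mu$ bound the density. Consider the event that some pair $w_i,w_l$ with $i\ne l$ differs by at least $\eta$ in fewer than $D$ coordinates. Its probability is at most

$$
n^22^{d_0}(2\bar\mu\eta)^{d_0-D},
$$

which tends to zero because $d_0\sqrt d/d\to\infty$.

*Step 4: an approximate dual system.* Work on the good events of Steps 1–3. The Gram matrix of the $q_i$ is the sum of its diagonal, its neighbor entries and $\Delta$, so its norm is at most $D+2$. By (T3), the Gram matrix of the $z_i$ has norm at most $\bar\kappa^{d_0}(D+2)=e^{o(d)}$. This proves the first claim.

For each $i$, assign to its neighbors $l$ distinct coordinates $j(l)$ with $|w_i^{j(l)}-w_l^{j(l)}|\ge\eta$. Put

$$
a_i(w)=\prod_{l\text{ neighbor of }i}\frac{w^{j(l)}-w_l^{j(l)}}{w_i^{j(l)}-w_l^{j(l)}} .
$$

This polynomial equals one at $w_i$ and vanishes at the neighbors. It is multilinear, so $a_i=\alpha_i'p_0$ with $\|\alpha_i\|\le(2/\eta)^D=e^{o(d)}$. Let $\zeta_i=\alpha_i\otimes q_i$. For $i,l\in H$,

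$$
\zeta_i'z_l=1\{i=l\}+\big(\alpha_i'p_0(w_l)\big)\Delta_{il}.
$$

By (T3), the second matrix has norm at most $e^{o(d)}\rho^{1/5}\le1/2$ for large $d$. Also by (T3), the Gram matrix of the $\zeta_i$ has norm at most $e^{o(d)}$. Therefore

$$
\frac{\|b\|^2}{4}\le\sum_{i\in H}\Big(\zeta_i'\sum_{l\in H}b_lz_l\Big)^2\le e^{o(d)}\Big\|\sum_{l\in H}b_lz_l\Big\|^2 .\qquad\blacksquare
$$

### A.2. Proof of Theorem 2.1

Normalize $\operatorname{tr}A_j=1$, which shifts both sides of (2.2) equally. Write $A=\bigotimes_jA_j$, and let $\Phi_d(R)$ be the supremum in (2.2).

The pair $(0,0)$ contributes $-R$. By (A.1), pairs with $t>C_0/(R-\log m)$ contribute less. Hence $\Phi_d$ is finite and locally Lipschitz on $(\log m,\infty)$, uniformly in $d$ and in the $A_j$. The same holds for $\mathcal E$. As a supremum of affine functions with slopes at most $-1$, $\mathcal E$ is convex and strictly decreasing.

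Fix $\log m<R_-<R<R_+$. We prove an upper bound with exponent $\Phi_d(R_-)$ and a lower bound with exponent $\Phi_d(R_+)$. Letting $R_\pm\to R$ then proves part 1.

*Upper bound.* Let $T=C_0/(R_--\log m)$ and

$$
\mathcal U=\{u-tR_-:(u,t)\in\mathcal C,\ t\le T\}.
$$

This set is convex. It is totally bounded by Lemma A.1 and the Arzelà–Ascoli theorem. Define $W$ and $S$ as in Lemma A.2. Since $u-tR_-\le0$ when $t>T$,

$$
W(x)=\sup_{(u,t)\in\mathcal C}\exp\sum_j\{u(x^j)-tR_-\}\ge1 .
$$

Apply Lemma A.2 to the matrices $\phi(x^j)\phi(x^j)'$, and use $(\mathcal Ku,t+1)\in\mathcal C$. Uniformly in $x$,

$$
p(x)'S^{-1}p(x)\le e^{o(d)}\sup_{\mathcal C}\exp\sum_j\{\mathcal Ku(x^j)-tR_-\}\le e^{R_-d+o(d)}W(x).\tag{A.4}
$$

The vectors $S^{-1/2}p(x_i)/\sqrt{W(x_i)}$ thus have second moment $I$ and squared norm at most $e^{R_-d+o(d)}$. By (T1),

$$
G\succeq\sum_i\frac{p(x_i)p(x_i)'}{W(x_i)}\succeq\frac n2S,\tag{A.5}
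$$

except with probability at most $\exp(-e^{cd})$, for some $c>0$ and all large $d$. On the event (A.5), Lemma A.2 gives

$$
\operatorname{tr}(AG^{-1})\le\frac2n\operatorname{tr}(AS^{-1})\le\exp\{d\,\Phi_d(R_-)+o(d)\}.
$$

*Lower bound.* Split $x=(w,v)$, where $w$ holds the first $d_0=\lceil d^{2/3}\rceil$ features and $v$ holds the other $d_1=d-d_0$. Write $p(x)=p_0(w)\otimes p_1(v)$ and $\nu=e^{R_+d_1}$. Starting from $V_0=1$, define

$$
\Sigma_r=\nu E[p_1p_1'/V_r],\qquad V_{r+1}=\max\{1,\ p_1'\Sigma_r^{-1}p_1\}.
$$

The update is monotone and $V_1\ge V_0$, so $V_r$ increases. Let $\bar V=\exp\sum_j\{u^*(v^j)-\min u^*\}\ge1$. By Lemma A.1, the update maps $\bar V$ to $\max\{1,m^{d_1}\bar V/\nu\}\le\bar V$. Hence $V_r\le\bar V$ for all $r$, and the limits satisfy

$$
\Sigma=\nu E[p_1p_1'/V]\succ0,\qquad V=\max\{1,\ p_1'\Sigma^{-1}p_1\}.
$$

We claim that, for all $(u,t)\in\mathcal C$,

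$$
V(v)\ge\nu^{-t}\exp\sum_ju(v^j),\qquad \Sigma^{-1}\succeq\nu^{-1-t}N(u)^{\otimes d_1}.
$$

The first inequality holds at $(0,0)$ and is preserved by convex combinations. It implies the second. The second implies the first for $(\mathcal Ku,t+1)$. Induction on $\mathcal C$ proves the claim.

Put $\Xi=I\otimes\Sigma^{-1}$, a nonrandom $k\times k$ matrix. Only bounded $t$ matter in $\Phi_d(R_+)$, so the claim and (A.1) give

$$
\operatorname{tr}(A\Xi)\ge\exp\{d\,\Phi_d(R_+)-O(d_0)\}.\tag{A.6}
$$

Now let $q_i=\Sigma^{-1/2}p_1(v_i)/\sqrt{V(v_i)}$. Then $\|q_i\|\le1$ and $nE[q_iq_i']=(n/\nu)I\preceq\rho I$ for large $d$, where $\rho=e^{-(R_+-R)d/2}$. So Lemma A.3 applies. In its notation, $V(v_i)=1$ for $i\notin H$, and

$$
\tilde G:=\Xi^{1/2}G\,\Xi^{1/2}=\sum_iV(v_i)z_iz_i' .
$$

Let $Z=\sum_iz_iz_i'$, so that $EZ\preceq\rho I$. Let $\Pi$ be the orthogonal projection onto the span of $\{z_i:i\in H\}$. On the event of Lemma A.3, $\Pi\preceq L_dZ$, and every $f$ with $\Pi f=0$ satisfies $f'\tilde Gf=f'Zf\le L_d\|f\|^2$.

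Use the inequality $y'M^{-1}y\ge(y'f)^2/f'Mf$ with $f=(I-\Pi)y$. For every $s\ge0$, it gives

$$
(\tilde G+sI)^{-1}\succeq\frac{I-\Pi}{L_d+s}\succeq\frac{I-L_dZ}{L_d+s}.
$$

The nonnegative variable $L_d\operatorname{tr}(\Xi^{1/2}A\,\Xi^{1/2}Z)$ has mean at most $L_d\rho\operatorname{tr}(A\Xi)$, and $L_d\rho\to0$. By Markov's inequality, uniformly in $s$,

$$
\operatorname{tr}\big[A(G+s\,\Xi^{-1})^{-1}\big]\ge(1-o_P(1))\frac{\operatorname{tr}(A\Xi)}{L_d+s}.\tag{A.7}
$$

Taking $s=0$ and using (A.6) completes part 1.

*Minimax risk.* Projected least squares has risk at most $E\min\{4,\operatorname{tr}G^{-1}\}$. By (A.5) and its failure probability, this is at most $\exp\{d\min(0,\mathcal E(R_-))+o(d)\}$.

For the lower bound, let $\Lambda=\Xi/\operatorname{tr}\Xi$, with eigenvalues $\lambda_l$ and orthonormal eigenvectors $e_l$. Draw $\beta=\sum_l\theta_l\sqrt{\lambda_l}\,e_l$, where the $\theta_l$ are i.i.d. with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. This prior does not depend on the sample. It is supported in the unit ball and has Fisher information $\pi^2\Lambda^{-1}$.

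Projecting an estimator onto $\mathcal P$ cannot increase its loss. Apply (T5) given the features, and then (A.7) with $A$ proportional to $I$ and $s=\pi^2\operatorname{tr}\Xi$. This yields

$$
\mathcal R_{n,d}\ge E\operatorname{tr}(G+\pi^2\Lambda^{-1})^{-1}\ge\frac{1-o(1)}{\pi^2+L_d/\operatorname{tr}\Xi}.
$$

By (A.6), $\operatorname{tr}\Xi\ge\exp\{d\,\mathcal E(R_+)-o(d)\}$. Part 2 follows from the continuity of $\mathcal E$. ∎

### A.3. Proof of Corollary 2.1

Let $h(u)=\lambda_{\max}(E[u\phi\phi'])$, a convex function of $u$. For a unit vector $v$, the function $(v'\phi)^2$ is a probability density with respect to $\mu$. Jensen's inequality gives $E[e^{-u}(v'\phi)^2]\ge e^{-h(u)}$, so $N(u)\preceq e^{h(u)}I$.

It follows that $\mathcal Ku\le\log\kappa+h(u)$, and hence $h(\mathcal Ku)\le R_{\rm stab}+h(u)$. Induction on $\mathcal C$ gives $h(u)\le tR_{\rm stab}$. Therefore $R_{\rm par}\le R_{\rm stab}$. Since $\kappa$ is a nonconstant polynomial, $\kappa<\bar\kappa$ almost surely, and so $R_{\rm stab}<\log\bar\kappa$.

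Next take $(u,t)=(\tfrac12\log\kappa,\tfrac12)$. By the arithmetic–harmonic mean inequality and the strict form of Jensen's inequality,

$$
\operatorname{tr}N(u)\ge\frac{m^2}{E\sqrt\kappa}>m^{3/2}.
$$

Thus both $R_{\rm con}$ and $R_{\rm par}$ exceed $\log m$.

The only pair in $\mathcal C$ with $t=0$ is $(0,0)$. From (2.1), $\mathcal E(R)=\log m-R$ if and only if $R\ge R_{\rm par}$. Also, $\mathcal E(R)>0$ for $R<R_{\rm con}$, and $\mathcal E(R)\le R_{\rm con}-R$ for $R\ge R_{\rm con}$. By continuity, $\mathcal E(R_{\rm con})=0>\mathcal E(R_{\rm par})$, so $R_{\rm con}<R_{\rm par}$. Parts 1–3 now follow from Theorem 2.1.

For part 4, let $v$ be a top unit eigenvector of $E[\phi\phi'\log\kappa]$. As $t\downarrow0$,

$$
N(t\log\kappa)=I+tE[\phi\phi'\log\kappa]+O(t^2).\tag{A.8}
$$

If $R<R_{\rm stab}$, the supremum in (2.2) with all $A_j=vv'$ therefore exceeds $-R$. So $n\|G^{-1}\|_{op}$ diverges exponentially.

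If $R>R_{\rm stab}$, we truncate using a moment just above two, a standard device that also appears in Weinberger (2026). Choose $R_-\in(R_{\rm stab},R)$. For small $s>0$,

$$
\|E[\kappa^s\phi\phi']\|_{op}=1+sR_{\rm stab}+O(s^2)<e^{sR_-}.
$$

Hence, in operator norm,

$$
E\big[pp'\,1\{\|p\|^2>e^{R_-d}\}\big]\preceq e^{-sR_-d}\,E[\kappa^s\phi\phi']^{\otimes d}\to0 .
$$

Applying (T1) to the truncated summands gives $\lambda_{\min}(G/n)\ge1-o_P(1)$. The intercept gives $\lambda_{\min}(G/n)\le1$.

Finally, write $g=p'\beta+r$ with $r$ orthogonal to $\mathcal P$. The noise contributes $\operatorname{tr}G^{-1}\lesssim_Pk/n$ to the conditional mean of $\|\hat\beta-\beta\|^2$. The residual contributes

$$
\Big\|G^{-1}\sum_ip(x_i)r(x_i)\Big\|^2\le\frac{\sum_ir(x_i)^2}{\lambda_{\min}(G)}\lesssim_Pc_k^2 .\qquad\blacksquare
$$

### A.4. Proof of Corollary 2.2

For the derivative, apply (2.2) with $A_j=E[\dot\phi\dot\phi']$ and all other factors equal to $I$. For the APD, take $A_j=E[\dot\phi]E[\dot\phi]'$ and all other factors equal to $e_0e_0'$, where $e_0=E\phi=(1,0,\dots,0)'$. In both cases $A_j\ne0$, because $\dot\phi_1$ is a nonzero constant. By (A.1), the one exceptional factor changes the supremum by $O(1/d)$. ∎

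### A.5. Proof of Theorem 3.1

Restrict to targets that depend only on the first group. The other features are then independent of the relevant data, so $\mathcal R^{\rm PPR}\ge\mathcal R_{n,\ell}$. Both lower bounds follow from Theorem 2.1. When $R\le\log m$, we also use that the minimax risk is nonincreasing in $n$.

For the upper bound, fix $R_-\in(R_{\rm con},R)$. Construct $\mathcal U$, $W$ and $S$ as in Section A.2, in dimension $\ell$.

We first bound $EW$. For $(u,t)\in\mathcal C$, we have $Ee^{\mathcal Ku}=\operatorname{tr}N(u)\le e^{(1+t)R_-}$. Hölder's inequality and induction on $\mathcal C$ give $Ee^{u-tR_-}\le1$. A $\delta$-net of $\mathcal U$ with $L$ points then shows that $EW\le Le^{\delta\ell}$. Hence $1\le EW\le e^{o(\ell)}$.

Let $p_b$ and $W_b$ denote $p$ and $W$ evaluated on group $b$. Let $\tilde p$ be the PPR dictionary, which is orthonormal. Put

$$
\tilde W=\sum_bW_b,\qquad \tilde S=E[\tilde p\tilde p'/\tilde W].
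$$

Given a vector $c$ indexed like $\tilde p$, let $c_b$ consist of its intercept entry $c_0$ and its entries for group $b$. Define

$$
h_b=\frac{c_b'S^{-1}p_b}{W_b},\qquad Q_b=c_b'S^{-1}c_b,\qquad h=\sum_bh_b-(B-1)c_0 .
$$

Then $E[h_bp_b]=c_b$, and in particular $Eh_b=c_0$. Independence of the groups gives $E[h\tilde p]=c$.

Moreover, $c_0^2\le Eh_b^2\le E[W_bh_b^2]=Q_b$. By independence again, both $E[\tilde Wh_b^2]$ and $E[\tilde Wc_0^2]$ are at most $B(EW)Q_b$. The triangle inequality and (T4) now give

$$
c'\tilde S^{-1}c\le4B^2(EW)\sum_bQ_b .
$$

Taking $c=\tilde p(x)$ and using (A.4) yields $\tilde p'\tilde S^{-1}\tilde p\le e^{R_-\ell+o(\ell)}\tilde W$. Summing over the coordinate vectors $c$ yields $\operatorname{tr}\tilde S^{-1}\le e^{o(\ell)}\operatorname{tr}S^{-1}$.

As in (A.5), the PPR Gram matrix dominates $n\tilde S/2$ except with doubly exponentially small probability. The projected estimator thus has risk at most $\exp\{\ell\,\mathcal E(R_-)+o(\ell)\}$. Let $R_-\uparrow R$. ∎

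### A.6. Proof of Corollary 4.1

Here $\phi_1=\sqrt3\,x$ and $\kappa=1+3x^2$. By induction on $\mathcal C$, every $u$ is even. So

$$
N(u)=\operatorname{diag}(1/a_0,1/a_1),\qquad a_0=Ee^{-u},\quad a_1=E[\phi_1^2e^{-u}].
$$

Direct integration gives

$$
E\frac1\kappa=\frac{\pi}{3\sqrt3},\qquad E\log\kappa=\log4-2+\frac{2\pi}{3\sqrt3},\qquad E[\phi_1^2\log\kappa]=\log4-\frac{2\pi}{9\sqrt3}.
$$

The third quantity exceeds the second, so it equals $R_{\rm stab}$. With $a=\pi/(3\sqrt3)$, the pair $(\log\kappa,1)$ gives $R_{\rm con}\ge-\tfrac12\log\{a(1-a)\}>1.03\log2$.

*The value of $R_{\rm par}$.* Write $\bar E[f]=E[\kappa f]/2$ and $\gamma=\bar E\log\kappa=\log4-1+2\pi/(9\sqrt3)$. By (A.8), $R_{\rm par}\ge\gamma$. For the converse, define for $r>0$

$$
f(r)=\bar E\log(1+r^2\phi_1^2)-2\log(1+r),\qquad b(r)=E\frac{\phi_1^2}{1+r^2\phi_1^2}.
$$

Differentiating gives

$$
r\dot f(r)=(r^2-1)\{b(r)-(1+r)^{-2}\}.
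$$

The expression in braces is nonnegative. For $r\le5/2$, Jensen's inequality under $\phi_1^2d\mu$ gives $b(r)\ge(1+9r^2/5)^{-1}\ge(1+r)^{-2}$. For $r\ge5/2$,

$$
1-r^2b(r)=\frac{\arctan(\sqrt3r)}{\sqrt3r}<\frac1r\le1-\frac{r^2}{(1+r)^2}.
$$

Hence $f(r)\ge f(1)=\gamma-\log4$. Taking $r=a_0/a_1$ and using Jensen's inequality,

$$
\frac1{\operatorname{tr}N(u)}=\frac{a_0+r^2a_1}{(1+r)^2}
=2\bar E\Big[\frac{e^{-u}(1+r^2\phi_1^2)}{\kappa(1+r)^2}\Big]
\ge2e^{-\bar Eu+f(r)-\gamma}\ge\tfrac12e^{-\bar Eu}.
$$

One more use of Jensen's inequality gives

$$
\bar E\,\mathcal Ku-\gamma=\bar E\log\frac{\phi'N(u)\phi}{\kappa}\le\log\frac{\operatorname{tr}N(u)}2\le\bar Eu .
$$

Induction on $\mathcal C$ yields $\bar Eu\le t\gamma$. Therefore $\log(\operatorname{tr}N(u)/2)\le t\gamma$, which proves $R_{\rm par}\le\gamma$.

*The APD.* Since $E[e^{\mathcal Ku-u}]=2$, Jensen's inequality gives $E\mathcal Ku\le Eu+\log2$. By induction, $Eu\le t\log2$ on $\mathcal C$. Hence $N_{00}(u)=1/a_0\le e^{Eu}\le2^t$. For $R>\log2$, the supremum defining $\mathcal E_0(R)$ is thus attained at $(0,0)$. ∎

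### A.7. Proof of Corollary 4.2

The inequality $\mathcal E\ge\mathcal E_0$ holds because $\operatorname{tr}N(u)\ge N_{00}(u)$. Let $s=\lceil m/r\rceil$, and define the normalized Fejér polynomial by

$$
h(\cos\theta)=\Big(\frac{\sin(s\theta/2)}{s\sin(\theta/2)}\Big)^2 .
$$

It has degree $s-1\le J/r$, and $h(1)=1$. It also satisfies $0\le h(x)\le\min\{1,2/(s^2(1-x))\}$, so $Eh^2\le2/s^2\le2r^2/m^2$.

The polynomial $h^r$ has degree at most $J$. By the Cauchy–Schwarz inequality, $1=h(1)^{2r}\le\kappa(1)Eh^{2r}$. Hence $Eh^r\ge Eh^{2r}\ge m^{-2}$.

Write $\prod_jh(x^j)^r=b'p(x)$ and $e=e_0^{\otimes d}$. Then $e'b=(Eh^r)^d\ge m^{-2d}$. By Markov's inequality,

$$
b'Gb\le\Big(\sum_i\prod_jh(x_i^j)^2\Big)^r\lesssim_P\big\{n(2r^2/m^2)^d\big\}^r .
$$

Now $e'G^{-1}e\ge(e'b)^2/b'Gb$, and Theorem 2.1 gives $d^{-1}\log e'G^{-1}e\to\mathcal E_0(R)$ in probability. This proves (4.1).

With $r=\lceil\log m\rceil$, the right side of (4.1) is positive when $R<2\log m-\log(2r^2)-4$. This gives the lower bound on $R_{\rm con}$, and Corollary 2.1 gives the upper bound. Finally, for each fixed $r$, (4.1) implies

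$$
\liminf_{m\to\infty}\frac{\mathcal E_0(\alpha\log m)}{\log m}\ge r(2-\alpha)-4 .
$$

Since $r$ is arbitrary, the last claim follows. ∎
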